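\documentclass[letter,twocolumn]{jpsj3}
\usepackage{amsthm}
\usepackage{txfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{An Error Threshold for Boundary-Cancelled Sampling from the Spectral Gap Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\inst{}

\abst{
A learned sampler on $N$ coordinates makes a small error at every coordinate, and the standard spectral-gap estimate needs a time of order $N$ to repair it.
For finite-range lattice distributions in any dimension $d$, we prove that the gap of the terminal Score Hamiltonian already implies an error threshold.
If the error per gate of a local diffusion sampler is below a constant independent of $N$, holding the terminal Markov dynamics for a time $O(\log^{d+1}(N/\epsilon))$ gives total-variation error $\epsilon$.
No log-Sobolev inequality, monotonicity, or mixing under other boundary conditions is assumed.
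If the whole path is gapped, annealing with an arbitrary local counterdiabatic term and $r$ vanishing terminal derivatives has squared Hellinger error $O(N[\log(NT)/T]^{2r+2})$ for all $T\gtrsim\log^{2d+1}N$.
With a flat end, simulated annealing and its Lindblad analogue therefore sample in polylogarithmic time.
The multiplicative imaginary-time form can instead require $T$ of order $N$.
}

\begin{document}
\maketitle

{\it Introduction.---}
A diffusion model generates a sample by undoing a noising process with a trained score.\cite{Ho,Song}
Simulated annealing (SA) and quantum annealing also move a simple state toward a structured one.\cite{Kirkpatrick,Kadowaki}
The Score Hamiltonian, whose ground state is the square root of the density, gives these methods a common spectral language.\cite{HalmosHanin}
Ohzeki interpreted the score force as a counterdiabatic (CD) term and asked what the schedule can do when this term is learned imperfectly.\cite{Ohzeki}
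For an exact gapped Hamiltonian on a fixed grid, boundary cancellation\cite{MoritaNishimori,VenutiLidar} reduces the squared Hellinger error to $O(T^{-2r-2})$ as the duration $T$ tends to infinity.

The practical value of this mechanism depends on the number $N$ of coordinates, which that limit holds fixed.
A network with a fixed accuracy per coordinate has a total loss proportional to $N$, whereas the usual sampling guarantees need a small total loss.\cite{ChenChewi}
Its output typically has $\chi^2$ divergence $e^{cN}$ from the target, so contraction at the rate of the gap $\Delta$ gives nothing before a time $N/\Delta$.
Global tracking estimates for annealing\cite{GuoTaoChen,Costa} meet a related obstacle: the whole lag is of order $\sqrt N/T$.

We show that on a lattice the gap nevertheless suffices for a polylogarithmic time.
Proposition~\ref{prop:threshold} is a threshold theorem.
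Learning errors of a small but constant size, present at every site, are removed by a terminal hold, and only the terminal generator needs a gap.
Proposition~\ref{prop:anneal} is a many-body adiabatic theorem for dissipative dynamics.
Along a gapped path it gives the boundary-cancellation law uniformly in $N$, without any smallness of the CD residual.

Fast relaxation is well understood under stronger hypotheses.
For heat-bath dynamics, a gap that is uniform over all subvolumes and all boundary conditions implies a log-Sobolev inequality,\cite{StroockZegarlinski} and rapid mixing from every initial state implies stability against local errors.\cite{Cubitt}
We use the gap of one generator, whose worst-case mixing time may be of order $N$.
The closest result we know under this hypothesis is due to Cancrini, Martinelli, Schonmann, and Toninelli.\cite{CMST}
They treat one-dimensional constrained models near a product equilibrium, using the fact that the volume of a light cone grows only linearly in time.
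Higher-dimensional results for those models use special structure or a high density of facilitating sites.\cite{HartarskyToninelli}
For unitary evolution, adiabatic theorems with good size dependence are established.\cite{GeMolnarCirac,BDF,SharpCD}
Our proof borrows two ideas: switching a diffusion circuit on region by region, from the theory of local reversibility,\cite{Sang,Hu} and organizing faults by scale, from G\'acs.\cite{Gacs}

{\it Lattice Score Hamiltonian.---}
Let $\Lambda\subset\mathbb Z^d$ have $N$ sites, each carrying a spin with finitely many values.
Distances are in the maximum norm.
The set $Z^{+R}$ consists of the sites of $\Lambda$ within distance $R$ of $Z$, and $B(i,R)=\{i\}^{+R}$.
Linear maps act on signed measures from the left.
A map is supported on $Z$ if it reads and changes only spins in $Z$.
We write $\|X\|=\sum_x|X(x)|$, use the same symbol for the induced norm of a map, and write $\|X\|_Z$ for the norm of the marginal on $Z$.
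The weighted norm $\|X\|_\rho=(\sum_xX(x)^2/\rho(x))^{1/2}$ dominates $\|X\|$.

We make three assumptions on the target $\rho$ and its generator $L$.
\begin{itemize}
\item[(A1)] $\rho$ is a product of positive factors, each depending on a set of diameter at most $1$. Its single-site conditional probabilities are at least $1/b$.
\item[(A2)] $L=\sum_jL_j$ with $L_j=P_j-1$. Here $P_j\rho=\rho$, and $2P_j-1$ is a Markov kernel supported on $B(j,1)$.
\item[(A3)] $\|e^{tL}X\|_\rho\leq e^{-\Delta t}\|X\|_\rho$ whenever $X$ has zero mass.
\end{itemize}
Any finite range and any bounded rates reduce to this form by blocking sites and rescaling time.
Under detailed balance, $\widehat H=-\rho^{-1/2}L\rho^{1/2}$ is a sum of nonnegative local terms annihilating $\sqrt\rho$.
This is the lattice Score Hamiltonian, and (A3) says that its gap is at least $\Delta$.
Detailed balance will not be needed.
Positive constants $c,C$ depend only on $d,b,\Delta$ and may change from line to line.

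In any sequence of local maps, a \emph{chain} is a subsequence in which consecutive supports intersect.
A set of maps is \emph{closed} if it contains every chain that ends in it.
The maps of a closed set can be commuted so that they act first, without changing the product.

We need four elementary estimates; the last two are standard.\cite{Martinelli}
First, for a map $M$ supported on $Z$,
\begin{equation}
 \|M\rho\|=\|M\rho\|_{Z^{+1}},\quad
 \|MX\|_\rho\leq b^{|Z|/2}\|M\|\,\|X\|_\rho .
 \label{eq:local}
\end{equation}
The equality holds because $M\rho/\rho$ depends only on $Z^{+1}$.
For the inequality, fix the spins outside $Z$.
The conditional law is at least $b^{-|Z|}$ pointwise, so its weighted norm lies between $\|\cdot\|$ and $b^{|Z|/2}\|\cdot\|$.

Second, give each site a rate-one Poisson clock and apply $P_j$ when clock $j$ rings.
The ordered product $U_t$ over the rings in $[0,t]$ has mean $e^{tL}$.
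Since $2P_j-1$ contracts $\|\cdot\|_\rho$, we have $\|P_jX\|_\rho^2\leq\langle X,P_jX\rangle_\rho$.
For $X$ of zero mass, $\sum_j(\|P_jX\|_\rho^2-\|X\|_\rho^2)\leq\langle X,LX\rangle_\rho\leq-\Delta\|X\|_\rho^2$, and hence
\begin{equation}
 \mathbb E\|U_tX\|_\rho^2\leq e^{-\Delta t}\|X\|_\rho^2 .
 \label{eq:quenched}
\end{equation}

Third, call the distance between the sites of the first and last ring of a chain its \emph{span}.
The expected number of $n$-ring chains that start at a given site is at most $(5^dt)^n/n!$, and likewise for chains that end there.
Put $v=2e^35^d$ and take $n=\lceil R/2\rceil$.
For $R\geq vt$ and chains of rings in $[0,t]$, this gives
\begin{equation}
 \Pr[\text{a chain of span}\geq R\text{ has an end at }j]\leq2e^{-R}.
 \label{eq:cone}
\end{equation}

Fourth, if $f$ depends on $Z$ and $f'$ on sites at distance at least $R$ from $Z$, then
\begin{equation}
 |{\rm Cov}_\rho(f,f')|\leq C|Z|e^{-cR}\|f\|_\infty\|f'\|_\infty .
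 \label{eq:cluster}
\end{equation}
To see this, assume $R\geq4$ and evaluate both functions on the stationary process at time $t=R/(4v)$.
Compute $f$ using only the clocks in $Z^{+R/2}$, and $f'$ using only the other clocks.
By Eq.~(\ref{eq:cone}), this changes a value with probability at most $2|Z^{+R/2}|e^{-R/4}$.
The modified values are independent given the initial spins.
Up to that error, the covariance is therefore the covariance of the two conditional means, which (A3) bounds by $e^{-2\Delta t}\|f\|_\infty\|f'\|_\infty$.

{\it Learned local transport.---}
A discrete diffusion model consists of noising kernels $F_1,\ldots,F_g$ and learned denoising kernels $G_1,\ldots,G_g$, which we call gates.
Put $\rho^{(k)}=F_k\cdots F_1\rho$.
The sampler starts from $\rho^{(g)}$, a known product measure when the last gates erase every spin.
Its output and its error per gate are
\begin{equation}
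 \mu=G_1\cdots G_g\,\rho^{(g)},\quad
 \eta=\max_k\|G_k\rho^{(k)}-\rho^{(k-1)}\| .
 \label{eq:sampler}
\end{equation}
The exact Bayes reversals play the role of the exact CD connection and give $\eta=0$.
Let $\varepsilon_k$ be the excess denoising cross-entropy of gate $k$, averaged over the true noised data.
Pinsker's inequality gives $\eta\leq\max_k\sqrt{2\varepsilon_k}$.

We call the sampler \emph{$\ell$-local} if $F_k$ and $G_k$ are supported on a common nonempty set $Y_k$ of diameter at most $\ell$, and every chain of noising gates has at most $\ell$ members.
Thus $\ell\geq1$ bounds the receptive field and the depth.
The exact reversals need not be local.
A chain of noising gates covers a set of diameter at most $h=\ell^2$, and each site belongs to at most $\ell$ of the sets $Y_k$.

The error $\eta$ is measured along the full noising path.
The next lemma transfers it to partially noised states.
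We write $F_{\cal P}$ for the ordered product of the noising gates with indices in ${\cal P}$.

\begin{lemma}
\label{lem:partial}
If ${\cal P}\subset\{1,\ldots,k-1\}$ and ${\cal P}\cup\{k\}$ is closed, then $\|(G_kF_k-1)F_{\cal P}\rho\|\leq C\ell^{2d+1}\eta$.
\end{lemma}

\begin{proof}
Let ${\cal P}_k\subset{\cal P}$ consist of the earlier gates from which a chain leads to $k$.
The other gates of ${\cal P}$ miss $Y_k$ and can be applied last, which cannot increase the norm.
We may thus take ${\cal P}={\cal P}_k$.
By Eq.~(\ref{eq:local}), it is enough to bound the marginal on $Z=Y_k^{+(h+1)}$.

List the indices below $k$ and outside ${\cal P}_k$ as $m_1<\cdots<m_n$.
Set $\sigma_0=F_{{\cal P}_k}\rho$ and $\sigma_a=F_{m_a}\sigma_{a-1}$, so that $\sigma_n=\rho^{(k-1)}$.
Let $F'$ be the product of the gates of ${\cal P}_k$ later than $m_a$.
These gates miss $Y_{m_a}$, and $\sigma_a=F'\rho^{(m_a)}$, $\sigma_{a-1}=F'\rho^{(m_a-1)}$.
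Hence $\|G_{m_a}\sigma_a-\sigma_{a-1}\|\leq\eta$.
With $\Gamma_a=G_{m_1}\cdots G_{m_a}$, telescoping gives
\begin{equation}
 \Gamma_n\rho^{(k-1)}-\sigma_0
 =\sum_{a=1}^n\Gamma_{a-1}(G_{m_a}F_{m_a}-1)\sigma_{a-1}.
 \label{eq:telescope}
\end{equation}
A function on $Z$, pulled back through $\Gamma_{a-1}$, depends only on $Z^{+h}$.
The $a$th term therefore has zero marginal on $Z$ unless $Y_{m_a}$ meets $Z^{+h}$.
At most $C\ell^{2d+1}$ terms remain, each of norm at most $\eta$.
Finally, $G_kF_k-1$ is supported in $Z$, has norm at most $2$, and commutes with $\Gamma_n$.
Applying it to Eq.~(\ref{eq:telescope}) and using $\|(G_kF_k-1)\rho^{(k-1)}\|\leq\eta$ proves the claim.
\end{proof}

{\it Error threshold.---}
After the learned transport we run the terminal generator for a time $t$.
This hold is the limiting form of boundary cancellation in which every terminal derivative of the schedule vanishes.

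\begin{proposition}[Threshold for terminal correction]
\label{prop:threshold}
Assume (A1)--(A3).
There are $c,C>0$, depending only on $d,b,\Delta$, with the following property.
If an $\ell$-local sampler has error per gate $\eta\leq c\ell^{-C}$, then for every $Z\subset\Lambda$ and $t\geq C\ell^{2d+2}$,
\begin{equation}
 \|e^{tL}\mu-\rho\|_Z\leq|Z|\exp\bigl(-c\,t^{1/(d+1)}\bigr).
 \label{eq:threshold}
\end{equation}
In particular, a hold of length $C[\ell^2+\log(N/\epsilon)]^{d+1}$ gives $\|e^{tL}\mu-\rho\|\leq\epsilon$.
\end{proposition}

The threshold is independent of $N$ and only polynomially small in $\ell$.
It can therefore be met whenever the best $\ell$-local error decays faster than every power of $\ell$.

The proof compares configurations of errors that differ at one site.
For $S\subset\Lambda$, let ${\cal P}(S)$ be the smallest closed set of noising gates containing all those that meet $S$.
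It equals $\bigcup_{j\in S}{\cal P}(\{j\})$, and its gates are supported in $S^{+h}$.
Consider the circuit that applies $F_1,\ldots,F_g$, then $G_g,\ldots,G_1$, and then the rings in $[0,t]$.
To \emph{switch on} $S$ means to keep $F_k,G_k$ for $k\in{\cal P}(S)$ and to replace the other gates by the identity.
Let ${\cal C}_S$ be the resulting product of gates, so that ${\cal C}_\emptyset=1$ and ${\cal C}_\Lambda\rho=\mu$.

The \emph{past} of $(Z,t)$ is the smallest closed subset of the full circuit containing all gates and rings that meet $Z$.
It does not depend on $S$.
Let $W_{Z,t}(S)$ be the product over this past with $S$ switched on.
For $Z\subset Z'$ and $t\leq t'$,
\begin{equation}
 W_{Z',t'}(S)=W'(S)\,W_{Z,t}(S),
 \label{eq:factor}
\end{equation}
where $W'(S)$ is a Markov kernel.
If $B(j,h)\subset Z$, then $W'(S)$ does not depend on whether $j\in S$.
For $t\geq\ell$, abbreviate $W=W_{B(i,t^2),t}$ and define
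\begin{align}
 X(S)&=[W(S\cup\{i\})-W(S\setminus\{i\})]\rho,\nonumber\\
 \Phi(t)&=\max_{i,S}\mathbb E\|X(S)\| .
 \label{eq:phi}
\end{align}
Thus $\Phi$ measures the memory of one switch in an arbitrary background of errors.
By Eq.~(\ref{eq:factor}), it is nonincreasing, and it bounds the effect of one switch on every larger past.

The initial estimate is
\begin{equation}
 \Phi(t)\leq C\ell^{4d+2}\eta\qquad(t\geq\ell).
 \label{eq:base}
\end{equation}
Indeed, activate the missing indices of ${\cal P}(\{i\})$ in increasing order.
There are at most $C\ell^{2d+1}$ of them, and the active set stays closed.
When $k$ is added, no active gate of larger index meets $Y_k$, so $G_k$ can be moved next to $F_k$.
The change is a Markov kernel applied to a measure of the form in Lemma~\ref{lem:partial}.

The main step turns polynomial smallness at one scale into stretched-exponential smallness at the next.

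\begin{lemma}
\label{lem:scale}
Put $p=2d(d+1)$ and $a=3^dp+d+1$.
For every integer $w\geq C\ell^2$,
\begin{equation}
 \Phi(\sqrt w/4)\leq w^{-a}
 \quad\Longrightarrow\quad
 \Phi(w^{d+1})\leq e^{-cw}.
 \label{eq:scale}
\end{equation}
\end{lemma}

\begin{proof}
Set $t_0=\sqrt w/4$, $t=w^{d+1}$, $K=\lfloor\kappa w/\log w\rfloor$, and $m=3^dK$, with a small constant $\kappa$ chosen below.
Fix $i$ and tile $\mathbb Z^d$ by cubes of side $w$.
Let $Q_1,\ldots,Q_n$ be the nonempty intersections with $\Lambda\setminus\{i\}$ of the cubes that meet $B(i,t^2/2)$.
Then $2(n+1)\leq w^p$.
Define $(\Theta_\alpha X)(S)=X(S\setminus Q_\alpha)$ and $\nabla_\alpha=1-\Theta_\alpha$, and let a set of indices as a subscript denote the product.
Expanding $1=\prod_\alpha(\Theta_\alpha+\nabla_\alpha)$ until $m$ differences have appeared gives
\begin{equation}
 X=\sum_{|I|<m}\nabla_I\Theta_{I^c}X
 +\sum_{|I|=m}\nabla_I\Theta_{\{\alpha<\max I\}\setminus I}X .
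 \label{eq:expansion}
\end{equation}
Each sum has at most $(n+1)^m$ terms.

\emph{Few faulty cubes.}
A term of the first sum is a signed sum of at most $2^m$ values $X(S)$, where $S\cap B(i,t^2/2)$ is covered by $\{i\}$ and fewer than $m$ cubes.
Put $\xi=vt$ and consider the shells $5k\xi<|j-i|\leq5(k+1)\xi$ for $0\leq k\leq2m$.
They lie in $B(i,t^2/2)$, and a cube meets at most two of them.
One shell therefore misses $S$.
It divides $S\cup\{i\}$ into $S_{\rm in}\ni i$ and $S_{\rm out}$, at distance more than $5\xi$.

Call a gate inner if its index is in ${\cal P}(S_{\rm in})$.
Call a ring inner if it ends a chain of rings whose first member meets $S_{\rm in}^{+h}$.
Define outer gates and rings in the same way.
By Eq.~(\ref{eq:cone}), except with probability $Ct^{2d}e^{-\xi}$, no chain of rings with an end in $B(i,t^2)$ has span $\xi$ or more.
On this event the inner maps are supported in $S_{\rm in}^{+2\xi}\subset B(i,t^2)$, and no outer map meets that set.
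Every remaining ring can be commuted to act first, and then it fixes $\rho$.
Consequently $X(S)=W_{\rm out}D\rho$, where $W_{\rm out}$ is a Markov kernel and $D$ is the difference between the inner products with $i$ on and off.

The same rearrangement of the full circuit, with $S_{\rm out}$ switched off, identifies
\begin{equation}
 D\rho=U_t\bigl({\cal C}_{S_{\rm in}}-{\cal C}_{S_{\rm in}\setminus\{i\}}\bigr)\rho .
 \label{eq:isolated}
\end{equation}
The gates here are supported on at most $m(3w)^d=O(t/\log w)$ sites.
Equations~(\ref{eq:local}) and (\ref{eq:quenched}) give
\begin{equation}
 \mathbb E\|X(S)\|\leq2b^{m(3w)^d/2}e^{-\Delta t/2}+Ct^{2d}e^{-\xi}\leq e^{-ct}.
\end{equation}
The first sum thus has expected norm at most $w^{pm}e^{-ct}$.

\emph{Many faulty cubes.}
If $|I|=m$, grouping cubes by their coordinates modulo $3$ gives a subset $I'$ of $K$ cubes at mutual distances greater than $2w$.
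The corresponding term in Eq.~(\ref{eq:expansion}) is a signed sum of $2^{m-K+1}$ expressions $\nabla_{I'}W(S)\rho$.
For $\alpha\in I'$, put $Z_\alpha=Q_\alpha^{+w/2}$.
Let $W_\alpha$ be the product over the past of $(Q_\alpha^{+w/16},t_0)$, and note that $w/16=t_0^2\geq h$.
Let $\Omega_\alpha$ be the event that this past is supported in $Z_\alpha$.
The gates extend a chain by at most $2h$, so failure requires a chain of rings of span at least $w/4$ that ends in $Z_\alpha$.
Hence $\Pr[\Omega_\alpha^c]\leq Cw^de^{-w/4}$.

If all $\Omega_\alpha$ occur, Eq.~(\ref{eq:factor}) gives $W=W'\prod_\alpha W_\alpha$, and the switches in $Q_\alpha$ affect only $W_\alpha$.
Therefore
\begin{equation}
 \nabla_{I'}W(S)\rho=W'(S)\prod_{\alpha\in I'}M_\alpha\,\rho,
 \quad M_\alpha=\nabla_\alpha W_\alpha(S).
\end{equation}
Set $M_\alpha=0$ outside $\Omega_\alpha$.
Then $M_\alpha$ is supported on $Z_\alpha$ and is determined by the clocks in $Z_\alpha^{+1}$, so these random maps are independent.
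Given the spins $y$ outside $\bigcup_\alpha Z_\alpha$, (A1) makes $\rho$ a product of laws $\rho_\alpha^y$ on the sets $Z_\alpha$.
It follows that
\begin{equation}
 \mathbb E\Bigl\|\prod_\alpha M_\alpha\,\rho\Bigr\|
 =\rho\Bigl(\prod_\alpha f_\alpha\Bigr),\quad
 f_\alpha(y)=\mathbb E\|M_\alpha\rho_\alpha^y\| .
\end{equation}
Each $f_\alpha$ takes values in $[0,2]$ and depends only on $Z_\alpha^{+1}$.
Switching off the sites of $Q_\alpha$ one at a time gives $\rho(f_\alpha)=\mathbb E\|M_\alpha\rho\|\leq w^d\Phi(t_0)\leq w^{d-a}$.
The sets $Z_\alpha^{+1}$ are at distance at least $w-1$.
We remove the factors one at a time with Eq.~(\ref{eq:cluster}), and use the bound $2^K$ when some $\Omega_\alpha$ fails.
This yields
\begin{equation}
 \mathbb E\|\nabla_{I'}W(S)\rho\|\leq w^{(d-a)K}+2^Ke^{-cw},
\end{equation}
with $c$ independent of $\kappa$.

Adding both sums and using the definition of $a$, we obtain
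\begin{equation}
 \Phi(t)\leq2w^{-K}+3w^{pm}e^{-cw}.
\end{equation}
Here $w^{pm}\leq e^{3^dp\kappa w}$ and $w^{-K}\leq e^{-\kappa w/2}$.
A sufficiently small $\kappa$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Let $w_0=\lceil C\ell^2\rceil$ and $w_1=16w_0^{2d+2}$.
If $\eta\leq c\ell^{-C}$, Eq.~(\ref{eq:base}) gives the hypothesis of Lemma~\ref{lem:scale} for $w_0\leq w\leq w_1$.
For $w>w_1$, put $w_-=\lfloor(w/16)^{1/(2d+2)}\rfloor\in[w_0,w)$.
Induction and monotonicity give
\begin{equation}
 \Phi(\sqrt w/4)\leq\Phi(w_-^{d+1})\leq e^{-cw_-}\leq w^{-a},
\end{equation}
provided that $w_0$ exceeds a constant.
The hypothesis thus holds at every scale, and $\Phi(t)\leq\exp(-ct^{1/(d+1)})$ for $t\geq w_0^{d+1}$.

The marginal of $U_t{\cal C}_S\rho$ on $Z$ equals that of $W_{Z,t}(S)\rho$.
Except with probability $C|Z|e^{-vt}$, the past of $(Z,t)$ is supported in $S_0=Z^{+2vt}$, and then $S=\Lambda$ and $S=S_0$ give the same marginal.
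Switching off the sites of $S_0$ one at a time leads to $U_t{\cal C}_\emptyset\rho=\rho$.
Hence $\|e^{tL}\mu-\rho\|_Z\leq C|Z|[e^{-vt}+t^d\Phi(t)]$, which gives Eq.~(\ref{eq:threshold}).
\end{proof}

{\it Boundary cancellation at large size.---}
We next drop the smallness of the learning error and assume a gap along the path.
Let $(\rho_\lambda,L_\lambda)$ satisfy (A1)--(A3) uniformly for $0\leq\lambda\leq1$, with $L_{j,\lambda}$ continuously differentiable in $\lambda$.
The learned CD term is $A^\theta_\lambda=\sum_jA^\theta_{j,\lambda}$, where $A^\theta_{j,\lambda}$ is any Markov generator supported on $B(j,1)$ and continuous in $\lambda$.
For a $C^1$ schedule with $\lambda(0)=0$ and $\lambda(1)=1$, consider
\begin{equation}
 \partial_s\mu_s=\bigl[TL_{\lambda(s)}+\lambda'(s)A^\theta_{\lambda(s)}\bigr]\mu_s,
 \quad\mu_0=\rho_0,
 \label{eq:anneal}
\end{equation}
and write $q_T=\mu_1$.
An exact connection satisfies $A^\theta_\lambda\rho_\lambda=\partial_\lambda\rho_\lambda$, while $A^\theta=0$ is plain SA.
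Assume $\|\partial_\lambda L_{j,\lambda}\|\leq J$, $\|A^\theta_{j,\lambda}\|\leq J$, and $0\leq\lambda'\leq J$.
Constants may now depend on $J$.
The Hellinger distance is defined by $H^2(q,\rho)=(1/2)\sum_x(\sqrt q-\sqrt\rho)^2$.

\begin{proposition}[Size-uniform boundary cancellation]
\label{prop:anneal}
Let $0<\epsilon\leq1/2$ and $\tau=C\log(N/\epsilon)$.
If $T\geq C\tau^{2d+1}$, then
\begin{equation}
 H(q_T,\rho_1)\leq\epsilon+C\sqrt N\,\bigl[1-\lambda(1-\tau/T)\bigr].
 \label{eq:anneal-bound}
\end{equation}
\end{proposition}

Only the last $\tau$ units of time appear in this bound.
A schedule that is constant for $s\geq1/2$ reaches error $\epsilon$ at $T=C\log^{2d+1}(N/\epsilon)$.
For $\lambda(s)=1-(1-s)^{r+1}$ and $J\geq r+1$, the choice $\epsilon=T^{-r-1}$ gives
\begin{equation}
 H^2(q_T,\rho_1)\leq CN\left[\frac{\log(NT)}{T}\right]^{2r+2}
 \label{eq:law}
\end{equation}
for all $T\geq C\log^{2d+1}(2N)$.

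The proof rests on the fact that a local disturbance is forgotten even while the entire lattice is driven.
Call a map a \emph{fault} at $j$ if it is supported on $B(j,1)$, has norm at most $1$, and sends every measure to one of zero mass.

\begin{lemma}
\label{lem:forget}
Assume (A1)--(A3).
For $0\leq u\leq\tau$, let $L_j+V_j(u)$ be piecewise continuous Markov generators supported on $B(j,1)$, with $\|V_j(u)\|\leq\delta$.
Let ${\cal E}$ be the propagator of their sum over $[0,\tau]$.
If $\tau\geq C$ and $\delta\tau^{2d}\leq c$, then $\|{\cal E}O\rho\|\leq e^{-c\tau}$ for every fault $O$.
\end{lemma}

\begin{proof}
Let $O$ be a fault at $i$.
Put $K=\lceil\tau\rceil$, $\xi=\lceil C\tau\rceil$, and $B=B(i,3K\xi)$.
Expand ${\cal E}$ in the terms $V_j$ with $j\in B$, keeping all other terms in the reference generator.
The parameter $z=\delta\tau|B|\leq C\delta\tau^{2d+1}$ is an arbitrarily small multiple of $\tau$.
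All propagators contract $\|\cdot\|$, so the Dyson remainder at order $K$ is at most $z^K/K!\leq e^{-\tau}$.

The term of order $k<K$ is an integral, of total weight $z^k/k!$, of measures $X_\tau$.
Here $X_u$ evolves from $O\rho$ under the reference generator with $k$ faults inserted.
One of the $K$ consecutive shells of width $3\xi$ around $i$ contains no site of an insertion.
Let $j$ be at radial distance more than $2$ from the edges of this shell.
Then $L_j$ commutes with every fault and with every generator term centered outside $B(j,2)$, and $L_jO\rho=0$.
Duhamel's formula for $e_j(u)=\|L_jX_u\|$ gives
\begin{equation}
 e_j(u)\leq2\sum_{j'\in B(j,2)}\int_0^ue_{j'}(u')\,du' .
\end{equation}
Also $e_{j'}\leq2$ everywhere.
In the middle third of the shell we can iterate $n=\lfloor\xi/2\rfloor-1$ times, obtaining $e_j\leq2(2\cdot5^d\tau)^n/n!\leq e^{-2\tau}$.
Deleting all $L_j$ centered in that third therefore changes $X_\tau$ by at most $\tau|B|e^{-2\tau}\leq e^{-\tau}$.

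After the deletion, the inner and outer maps commute.
The measure becomes ${\cal E}_{\rm out}{\cal E}_{\rm in}O\rho$, with each factor containing its own insertions, and its norm is at most $\|{\cal E}_{\rm in}O\rho\|$.
Repeat the deletion argument with the outer insertions and the outer $V_j$ omitted.
The outer factor now fixes $\rho$.
Thus ${\cal E}_{\rm in}O\rho$ is within $e^{-\tau}$ of the measure evolved by $L$ with only the inner insertions.
That measure has zero mass at all times.
By (A3) and Eq.~(\ref{eq:local}), its norm is at most $b_1^{k+1}e^{-\Delta\tau}$, where $b_1=b^{3^d/2}$.
Summing over $k$ gives
\begin{equation}
 \|{\cal E}O\rho\|\leq e^{-\tau}+2e^{z-\tau}+b_1e^{b_1z-\Delta\tau}\leq e^{-c\tau}.
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anneal}]
Use the time $u=sT$, let a dot denote $\partial_u$, and let ${\cal E}(T,u)$ be the propagator of Eq.~(\ref{eq:anneal}).
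The curve $\pi_u={\cal E}(T,u)\rho_{\lambda(u/T)}$ joins $q_T$ to $\rho_1$.
Its velocity is $\dot\lambda\,{\cal E}(T,u)\zeta_\lambda$, where $\zeta_\lambda=\partial_\lambda\rho_\lambda-A^\theta_\lambda\rho_\lambda$ is the CD residual.
Since zero is a simple eigenvalue, we may differentiate $L_\lambda\rho_\lambda=0$ to obtain
\begin{equation}
 \zeta_\lambda=\sum_i\left[\int_0^\infty e^{tL_\lambda}(\partial_\lambda L_{i,\lambda})\rho_\lambda\,dt
 -A^\theta_{i,\lambda}\rho_\lambda\right].
 \label{eq:residual}
\end{equation}
Both local maps here are $J$ times a fault.

For $u\leq T-\tau$, freeze $\lambda=\lambda(u/T)$.
During $[u,u+\tau]$, each local generator differs from $L_{j,\lambda}$ by at most $\delta=2J^2\tau/T$, so Lemma~\ref{lem:forget} applies.
For the integrand in Eq.~(\ref{eq:residual}), apply it to the first $\tau$ units of the frozen evolution followed by the driven one.
When $t>\tau$, use instead the bound $Ce^{-\Delta t}$ from (A3).
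We obtain $\|{\cal E}(T,u)\zeta_\lambda\|\leq CN\tau e^{-c\tau}\leq\epsilon^2$, and hence
\begin{equation}
 \|q_T-\pi_{T-\tau}\|\leq\epsilon^2 .
 \label{eq:early}
\end{equation}
This contributes at most $\epsilon$ to the Hellinger distance.

For the last interval, note that for a fault $O_i$ at $i$ the function $O_i\rho_\lambda/\rho_\lambda$ is bounded, has mean zero, and depends only on $B(i,2)$.
Equation~(\ref{eq:cluster}) gives $\|\sum_iO_i\rho_\lambda\|_{\rho_\lambda}^2\leq CN$.
By (A3), $\|\zeta_\lambda\|_{\rho_\lambda}\leq C\sqrt N$.
Every Markov kernel satisfies $\|{\cal E}X\|_{{\cal E}\rho}\leq\|X\|_\rho$, by the Cauchy--Schwarz inequality.
The Euclidean speed of $\sqrt{\pi_u}$, which is $\|\dot\pi_u\|_{\pi_u}/2$, is therefore at most $C\sqrt N\dot\lambda$.
Integration over $[T-\tau,T]$ completes the proof.
\end{proof}

The argument also covers open-system quantum annealing.\cite{VenutiLidar}
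Let $L_{j,\lambda}$ and $A^\theta_{j,\lambda}$ be Lindblad generators supported on $B(j,1)$, with $L_{j,\lambda}\rho_\lambda=0$.
Suppose that they and $\partial_\lambda L_{j,\lambda}$ are bounded by $J$ in the induced trace norm.
In place of (A1)--(A3), suppose that each $\lambda$ has a weighted norm with three properties.
It dominates the trace norm and equals $1$ on $\rho_\lambda$; (A3) holds in it for traceless operators; and all $\partial_\lambda L_{j,\lambda'}$ and $A^\theta_{j,\lambda'}$ are bounded by $J$ in it.
Lemma~\ref{lem:forget} used (A1) only to bound the insertions in the weighted norm, so its proof and Eq.~(\ref{eq:early}) carry over with changed constants.
The bound $\|\zeta_\lambda\|\leq CN$ then gives, in trace norm,
\begin{equation}
 \|q_T-\rho_1\|\leq\epsilon+CN\bigl[1-\lambda(1-\tau/T)\bigr]
\end{equation}
under the same condition on $T$.

{\it Solvable examples.---}
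Independent spins show how much room is left in these bounds.
For fair bits resampled at rate one, an initial bias $\eta$ decays as $\eta e^{-t}$, so a hold of order $\log(N\eta^2)$ is necessary.
For annealing, resample each bit at rate $1/2$ with mean $(1+\lambda)/3$, and take $A^\theta=0$.
The schedule of Eq.~(\ref{eq:law}) leaves a lag per bit asymptotic to $(r+1)!\,(2/T)^{r+1}/3$.
Since $1-H^2$ is multiplicative, $H^2$ is of order $\min(1,NT^{-2r-2})$.
Equation~(\ref{eq:law}) is thus sharp up to its logarithm.

The East model separates our hypotheses from rapid mixing.
Let $\rho$ be uniform on $\{0,1\}^N$, and let $P_j$ resample $x_j$ only if $x_{j-1}=0$, with $x_0=0$.
Its gap is bounded below uniformly in $N$,\cite{AldousDiaconis} so (A1)--(A3) hold.
Suppose that a sampler sets the first $n$ bits to $1$ and draws the others correctly.
The second half of this block cannot move until the clocks of the first half have rung in order, which takes a time of order $n$.
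Worst-case mixing therefore takes a time at least of order $N$.
Taking $n$ to be a small fraction of $N$ also shows that the maximum over gates in Eq.~(\ref{eq:sampler}) cannot be replaced by an average over gates.

The same model shows that the Markov form of Eq.~(\ref{eq:anneal}) matters.
The imaginary-time formulation\cite{Ohzeki} evolves an amplitude by
\begin{equation}
 \partial_s\chi_s=\bigl[-T\widehat H+\lambda'(s)C^\theta\bigr]\chi_s,\quad\chi_0=\sqrt{\rho_0},
 \label{eq:amplitude}
\end{equation}
where $C^\theta$ is a multiplication operator, and outputs $q_T\propto\chi_1^2$.

\begin{proposition}[Linear crossover time in imaginary time]
\label{prop:amplitude}
Take the constant East-model path, whose exact connection is zero, and the residual $C^\theta(x)=2\sum_jx_j$.
For every nondecreasing schedule from $0$ to $1$, Eq.~(\ref{eq:amplitude}) gives $H^2(q_T,\rho)\geq1-e^{T/2-N/5}$.
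\end{proposition}

\begin{proof}
Here $\widehat H=-L$.
The all-ones configuration is left at rate $1/2$, so its final amplitude is at least $2^{-N/2}e^{2N-T/2}$.
This also bounds the Euclidean norm of $\chi_1$ from below.
Let $x(u)$ be the stationary East process.
The Feynman--Kac formula and Jensen's inequality for the probability measure $d\lambda(s)$ give
\begin{equation}
 \sum_x\sqrt{\rho(x)}\,\chi_1(x)
 =\mathbb E\,e^{\int C^\theta(x(sT))\,d\lambda(s)}
 \leq\left(\frac{1+e^2}{2}\right)^N .
\end{equation}
Dividing by the norm yields $1-H^2\leq e^{T/2}[(1+e^{-2})/\sqrt2]^N\leq e^{T/2-N/5}$.
\end{proof}

{\it Discussion.---}
Terminal schedule design survives the passage to many coordinates when the learned correction acts through local Markov moves.
Below the threshold, the accuracy demanded of each gate depends on neither $N$ nor the final tolerance.
The remaining cost is polylogarithmically many sweeps.
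A multiplicative residual behaves differently, because it can give a rare, slowly decaying configuration an exponentially large weight.

The gap is needed only for the volume and boundary condition actually used.
Gap estimates, such as those derived from decay of correlations,\cite{YinKhemani} can thus be turned into polylogarithmic annealing times whenever they hold along the path.
As in the fixed-grid theory,\cite{Ohzeki} the base generator must be exact, which is the case when the target energy is known.
If it is estimated from data, the propositions apply with the estimated distribution as the target, and the statistical error remains.

We have not optimized the threshold or the exponents $d+1$ and $2d+1$.
The proofs use finite spin spaces and the polynomial growth of balls in $\mathbb Z^d$.
We do not know whether $O(\log N)$ time always suffices, or whether the threshold persists on graphs of exponential growth.

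\end{document}
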